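# Oracle Estimation of Link Functions in Structured Ultrahigh Dimensional Multiple-Index Models Without a Minimum Signal Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lin, Zhao, Liu and Zhang (2023) showed that a link function in a structured multiple-index model with $p\gg n$ covariates can be estimated as if the indices were known. At the optimal bandwidth, their theorem requires $s=o(n^{1/5})$ nonzero coefficients, all large enough to be selected. We remove the minimum signal condition and determine how much sparsity is then needed. We assume a known smooth likelihood, an identified model with nonsingular information, links with $r\ge2$ derivatives, and sub-Gaussian covariates of unknown law. The joint density of the indices, and its product with the conditional mean of the covariates, have Hölder smoothness $\kappa>0$. For $s\ge2$, $s\log p\le n^{1-\epsilon}$ and $p\ge\max(n,s^{2+\epsilon})$, the pointwise minimax rate is
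$$n^{-r/(2r+1)}+(s\log p/n)^{2\bar r/(2\bar r+1)},\qquad \bar r=\max(r,2\kappa+1/2).$$
The normal limit of the oracle estimator, based on observations whose indices lie in a given box, can be attained uniformly if and only if the second term is negligible against the first. For $r=2$, the threshold for $s\log p$ is $n^{1/2}$ when $\kappa\le3/4$, and its exponent increases to $3/5$ as $\kappa\to\infty$. Our estimator applies convex corrections to a global likelihood fit.

*Key words and phrases:* Debiasing, high-dimensional covariates, minimax rate, oracle property, structured multiple-index models.

## 1. Introduction

When covariates far outnumber observations, index models keep regression interpretable by passing a few linear combinations through unknown curves. Lin et al. (2023) brought many such models together as
$$Y=m\{f_1(X'\beta_1),\dots,f_d(X'\beta_d),\varepsilon\}.\tag{1.1}$$
Here $m$ is known, $d$ is fixed, the links $f_k$ are unknown, and the $\beta_k\in\mathbb R^p$ are unknown unit vectors with at most $s$ nonzero entries. Single-index, heteroscedastic, generalized additive-index and stochastic frontier models are special cases.

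Theorems 2(b) and 3(b) of Lin et al. (2023) state that their estimator of $f_k(x)$ has the limit law of an oracle that knows the indices and the other links. With bandwidth of order $n^{-1/5}$ and well-conditioned information, they need $s=o(n^{1/5})$. They also need every nonzero coefficient to be much larger than $(\log p/n)^{1/2}$, because their argument passes through consistent selection. This second requirement cannot be checked from the data, and it fails whenever some covariates have small effects.

Related work does not settle what happens without it. Cui et al. (2024) impose a minimum signal condition in partially linear single-index models, and Xu et al. (2026) work after a screening step that retains the support. Eftekhari et al. (2021) avoid selection, but study index coordinates under elliptical designs. Sawaya et al. (2024) estimate the link at a logarithmic rate for Gaussian covariates with $p\asymp n$. Gregory et al. (2021) and Guo et al. (2019) debias a component of a sparse additive model, or its derivative, where the argument of the curve is observed.

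We allow arbitrary sparse coefficients. We take the law of $\varepsilon$ as known, assume that the indices have a joint density, and let $r$ and $\kappa$ measure the smoothness of the links and of the unknown design. Under the regularity conditions of Section 3, and for $p\ge\max(n,s^{2+\epsilon})$, we show that the minimax rate for $f_k(x)$ is
$$n^{-r/(2r+1)}+\Big(\frac{s\log p}{n}\Big)^{2\bar r/(2\bar r+1)},\qquad \bar r=\max\Big(r,\,2\kappa+\frac12\Big).\tag{1.2}$$
At the optimal bandwidth, the oracle limit is uniformly attainable exactly when
$$s\log p=o(n^{\alpha}),\qquad \alpha=1-\frac{r(2\bar r+1)}{2\bar r(2r+1)}.\tag{1.3}$$
The oracle here uses the observations whose indices lie in a box. Its variance is that of Lin et al. (2023) when $d=1$, and also when the box can grow to cover the support. For twice differentiable links the exponent is as follows.

| Design smoothness $\kappa$ | $\le3/4$ | $1$ | $2$ | $\to\infty$ |
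|---|---|---|---|---|
| Exponent $\alpha$ | $1/2$ | $13/25$ | $5/9$ | $\to3/5$ |

The familiar restriction $s\log p=o(\sqrt n)$ of debiased inference can thus be relaxed if and only if $\kappa>(2r-1)/4$. No irrepresentable condition or sparsity of the inverse information is needed.

Our correction builds on debiasing (Zhang and Zhang, 2014) with balancing weights (Javanmard and Montanari, 2014; Athey et al., 2018; Hirshberg and Wager, 2018). We add two steps. The moments to be balanced are smoothed at their own bandwidth, and the correction is iterated to reduce the error in the estimated derivatives of the links. The lower bound follows Cai and Guo (2017) in hiding one sparse vector in both the coefficients and the design, and localizes the perturbation as in Kennedy et al. (2024). The additional device is a change of variables that exchanges a local distortion of the design for a distortion of the link, whatever the likelihood.

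Section 2 describes the estimator and Section 3 states its properties. Section 4 checks the conditions in examples, and Section 5 discusses limitations. The conditions and all proofs are in the Appendix.

## 2. Estimation procedure

We observe $n$ independent copies of $(X,Y)$. For $b=(b_1,\dots,b_d)$, write $U_b=(X'b_1,\dots,X'b_d)$ and $U=U_\beta$. For functions $a=(a_1,\dots,a_d)$, write $a(u)=(a_1(u_1),\dots,a_d(u_d))$. Given $X$, the response has density $\exp Q\{y,f(U)\}$, where $Q(y,v)$ is known for $v$ in a compact box $\mathcal V=\prod_k\mathcal V_k$. Let $\dot Q$ be its gradient in $v$, and $I(v)$ the Fisher information.

The links are estimated on a compact box $\mathcal U=\prod_k\mathcal U_k$. The function norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to the intervals $\mathcal U_k$.

Let $\mathcal B$ be the set of $d$-tuples of unit vectors with at most $s$ nonzero entries each. Fix an integer $r\ge2$. Let $\mathcal F$ consist of the tuples of functions $a_k:\mathbb R\to\mathcal V_k$ whose first $r$ derivatives are continuous and bounded by $C_0$, and which satisfy $\int_{\mathcal U_k^\circ}a_k=0$. Each $\mathcal U_k^\circ$ is either empty or a closed subinterval of $\mathcal U_k$ of positive length. These side conditions fix the levels in additive models. The truth lies in a known set $\Theta_n\subset\mathcal B\times\mathcal F$, which fixes signs and labels.

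Put
$$\delta^2=\frac{\max(s\log p,\,n^{1/4})}{n},\qquad \ell=\delta^{4/(2\bar r+1)},\qquad \rho_n=n^{-r/(2r+1)}+\ell^{\bar r}.$$
Then $\rho_n$ has the order (1.2), and $\delta^2\ell^{-1/2}=\ell^{\bar r}$.

### 2.1 Corrected kernel estimation

Suppose that preliminary values $(\tilde\beta,a)\in\mathcal B\times\mathcal F$ are given. Let $P_N$ denote the average over an independent block of $N\asymp n$ observations. Set
$$\tilde U=U_{\tilde\beta},\qquad w=1(\tilde U\in\mathcal U),\qquad J(u)=1(u\in\mathcal U)I\{a(u)\},\qquad J=J(\tilde U).$$
Let $\mathbb T$ be the Hilbert space of $\theta=(\gamma,g)$ with $\gamma_l\perp\tilde\beta_l$, $g_l\in L^2(\mathcal U_l)$ and $\int_{\mathcal U_l^\circ}g_l=0$. Its norm is given by $\|\theta\|^2=\|\gamma\|^2+\|g\|_2^2$. The linearized change in the fitted values is $Z\theta$, where
$$(Z\theta)_l=w\{g_l(\tilde U_l)+\dot a_l(\tilde U_l)X'\gamma_l\}.$$

Let $K$ be a Lipschitz kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,r-1$. For $x\in\mathcal U_k$, put $K_x(u)=h^{-1}K\{(u-x)/h\}$. Within distance $h$ of an endpoint, use a one-sided kernel with the same properties, so that $K_x$ is supported in $\mathcal U_k$.

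Errors in the indices and in the other links enter the kernel-weighted score for $f_k(x)$ through
$$\xi(\theta)=\sum_lE\{\phi_l(\tilde U)X'\gamma_l\}+\sum_{l\ne k}E\{K_x(\tilde U_k)J_{kl}\,g_l(\tilde U_l)\},\tag{2.1}$$
where $\phi_l(u)=K_x(u_k)J_{kl}(u)\dot a_l(u_l)$. We smooth $\phi_l$ when the design is smooth enough for this to help. Write $\mathbf e_k$ for the $k$th coordinate vector.

- If $\bar r=r$, set $\bar\phi_l=\phi_l$ and $\bar\ell=h$.
- If $\bar r>r$, set $\bar\phi_l(u)=\int\phi_l(u-\ell t\mathbf e_k)L(t)\,dt$ and $\bar\ell=\ell$. Here $L$ is a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil\kappa\rceil$.

Define $\hat\xi$ by replacing $E$ with $P_N$ and $\phi_l$ with $\bar\phi_l$ in (2.1). For weights $\omega_1,\dots,\omega_N\in\mathbb R^d$, the imbalance is $B_\omega(\theta)=P_N(\omega'JZ\theta)-\hat\xi(\theta)$. Let $\hat\omega$ minimize
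$$\Omega(\omega)=(P_N|\omega|^2)^{1/2}+\Big(\frac{n\bar\ell}{\log p}\Big)^{1/2}\sup_{\|\gamma\|_1\le1}|B_\omega(\gamma,0)|+(nh)^{1/2}\sup_{\|g\|_2^2+\|\dot g\|_2^2\le1}|B_\omega(0,g)|,\tag{2.2}$$
with both suprema taken within $\mathbb T$. These weights do not use the responses in the block. With $\hat\Lambda=P_N\{K_x(\tilde U_k)J_{kk}\}$, the corrected estimator is
$$\check f_k(x)=\int K_xa_k+\hat\Lambda^{-1}P_N\big[w\{K_x(\tilde U_k)\mathbf e_k-\hat\omega\}'\dot Q\{Y,a(\tilde U)\}\big].\tag{2.3}$$

### 2.2 Algorithm

Split the sample into halves, and split the first half into $R+1$ equal blocks.

**Step I.** On the first block, maximize the likelihood over a smallest $\delta$-net of $\Theta_n$ for the distance
$$\max_k\Big\{\|b_k-b_k^*\|+\sup_{|u|\le\log n}|a_k(u)-a_k^*(u)|\Big\}.$$
Call the result $(\tilde\beta,a^{(0)})$.

**Step II.** For $t=1,\dots,R$, compute (2.3) on a new block, using $(\tilde\beta,a^{(t-1)})$ and bandwidth $h_0=\rho_n^{1/r}$. Do this for every $k$ and every $x$ in a grid of mesh $1/n$. Choose $a^{(t)}\in\mathcal F$ to minimize, to within $1/n$, the largest absolute deviation from these values.

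**Step III.** Compute (2.3) on the second half, using $(\tilde\beta,a^{(R)})$ and bandwidth $h$.

Finally, exchange the halves and average the two results, as in cross-fitting (Chernozhukov et al., 2018). Denote the average by $\hat f_k(x)$.

### 2.3 Computation and tuning

The number $R$ is a sufficiently large constant, specified in Section A.4. The bandwidths depend on $r$, $\kappa$ and the sparsity bound $s$. Problem (2.2) and the fit in Step II are convex. Step I is a global search and is not claimed to run in polynomial time. Any estimator in $\mathcal B\times\mathcal F$ satisfying the conclusion of Lemma 2 can replace it.

## 3. Asymptotic properties

Let $\mathcal P_n$ be a class of laws of $(X,Y)$ satisfying Conditions (C1)–(C6) of the Appendix with common constants. In brief, they require:

- a smooth likelihood, and $(\beta,f)\in\Theta_n$;
- a sub-Gaussian design of smoothness $\kappa$;
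- nonsingular information and identifiability;
- $p\ge n$ and $s\log p\le n^{1-\epsilon}$.

They put no lower bound on the nonzero coefficients. All stochastic orders and limits below are uniform over $\mathcal P_n$. The constants $c$ and $C$ may change from line to line.

Let $\pi_b$ be the density of $U_b$. The local information for $f_k$ and its working version are
$$\Lambda_k(u_k)=\int 1(u\in\mathcal U)I_{kk}\{f(u)\}\pi_\beta(u)\,du_{-k},\qquad \tilde\Lambda_k(u_k)=\int J_{kk}(u)\pi_{\tilde\beta}(u)\,du_{-k}.$$
We first describe one correction. Let $S$ be $w\dot Q\{Y,a(\tilde U)\}$ minus its conditional mean given $X$.

**Proposition 1.** *Assume (C1)–(C4) and (C6). Let $(\tilde\beta,a)\in\mathcal B\times\mathcal F$ be nonrandom, with $\|\tilde\beta-\beta\|\le C\delta$ and $\tau=\|a-f\|_\infty\le n^{-c}$. Let $\delta\le h\le n^{-c}$. Then*
$$\hat\Lambda\Big\{\check f_k(x)-\int K_xf_k\Big\}=P_N\{K_x(\tilde U_k)S_k\}+\Delta,$$
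*where, for every $q\ge2$ and large $n$, uniformly in $k$ and $x\in\mathcal U_k$,*
$$\|\Delta\|_{L^q}\le C_q\Big\{\frac{\delta^2}{\sqrt{\bar\ell}}+\delta\tau^{1-1/r}+\tau^2+h^{\kappa\wedge1}\tau+\frac{\tau^{1-1/r}+\delta}{\sqrt{nh}}+\frac1{\sqrt n}\Big\}.\tag{3.1}$$
*Moreover, $\|\hat\Lambda-\tilde\Lambda_k(x)\|_{L^q}\le C_q\{h^{\kappa\wedge1}+(nh)^{-1/2}\}$.*

**Remark 1.** The second term in (3.1) arises because the balanced directions involve $\dot a$ rather than $\dot f$. Step II makes it negligible. The first term remains, and Theorem 3 shows that the resulting rate cannot be improved.

From now on, fix $k$ and an interior point $x$ of $\mathcal U_k$.

**Theorem 1.** *Under (C1)–(C6), the estimator with $h=\rho_n^{1/r}$ satisfies*
$$\hat f_k(x)-f_k(x)=O_p\big\{n^{-r/(2r+1)}+(s\log p/n)^{2\bar r/(2\bar r+1)}\big\}.$$

Write $h_*=n^{-1/(2r+1)}$ and $\upsilon_0=\int K^2$.

**Theorem 2.** *Assume (C1)–(C6) and (1.3), and let $h_*/\log n\le h\le Ch_*$.*

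*(a) We have*
$$\hat f_k(x)-\int K_xf_k=\frac1{n\Lambda_k(x)}\sum_{i=1}^n1(U_i\in\mathcal U)K_x(U_{ik})\dot Q_k\{Y_i,f(U_i)\}+o_p\{(nh)^{-1/2}\}.$$
*Consequently, with $\sigma_k^2(x)=\upsilon_0/\Lambda_k(x)$,*
$$\sqrt{nh}\,\Big\{\hat f_k(x)-\int K_xf_k\Big\}\Big/\sigma_k(x)\xrightarrow{d}N(0,1).\tag{3.2}$$

*(b) Let $\Lambda_k^*(x)=\pi_k(x)E[I_{kk}\{f(U)\}\mid U_k=x]$, where $\pi_k$ is the density of $U_k$. Suppose that the conditions hold for each of the boxes $\mathcal U^{(1)}\subset\mathcal U^{(2)}\subset\cdots$, with constants depending on the box. Suppose also that the corresponding $\Lambda_k^{(j)}(x)$ converge to $\Lambda_k^*(x)$ uniformly in $n$ and over $\mathcal P_n$. Then, with boxes growing sufficiently slowly, (3.2) holds with $\sigma_k^2(x)=\upsilon_0/\Lambda_k^*(x)$.*

For a fixed link and $r=2$,
$$\int K_xf_k=f_k(x)+\tfrac12h^2\ddot f_k(x)\int u^2K(u)\,du+o(h^2).$$
Part (b) therefore gives the bias and variance in Theorems 2(b) and 3(b) of Lin et al. (2023). For $d=1$, part (a) already does so.

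Their growth conditions lie inside (1.3). At $h\asymp n^{-1/5}$, with their constant $\varphi_n$ bounded below, their condition (3.17) forces $\log p=o(n^{1/5}\log n)$. Together with $s=o(n^{1/5})$, this gives $s\log p=o(n^{2/5}\log n)$.

If $h=o(h_*)$ in part (a), the bias is negligible. Since $\hat\Lambda$ is consistent for $\Lambda_k(x)$, normal intervals with standard error $\{\upsilon_0/(nh\hat\Lambda)\}^{1/2}$ then have uniformly correct asymptotic coverage.

For the converse, call a law a *reference model* if it has the following properties:

- $X\sim N(0,I_p)$ and $\beta_l=\mathbf e_l$ for every $l$, and (C4) and (C5) hold.
- The links $f^\circ\in\mathcal F$ are fixed, with their first $r$ derivatives bounded by $C_0/2$.
- $\Theta_n$ contains every $(b,a)\in\mathcal B\times\mathcal F$ for which $\|b-\beta\|+\|a-f^\circ\|_2$ is below some positive constant.

**Theorem 3.** *Assume (C1), (C6), $s\ge2$ and $p\ge s^{2+\epsilon}$. Suppose that $x\notin\mathcal U_k^\circ$ and that a reference model has $\dot f_k^\circ(x)\ne0$. Fix $h\asymp h_*$. There is a class $\mathcal P_n$ satisfying (C1)–(C6) with the following properties.*

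*(a) For some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat t}\ \sup_{P\in\mathcal P_n}P\{|\hat t-f_k(x)|\ge c\rho_n\}\ge1/4,$$
*where the infimum is over all estimators.*

*(b) If (1.3) fails, no estimator satisfies (3.2) uniformly over $\mathcal P_n$. This remains true if $\sigma_k(x)$ is replaced by any bounded positive numbers depending on $n$ and $P$.*

The exponent has a simple explanation. A sparse component of size $\delta$ can be hidden in the index. The conditional mean of the covariates can move undetected in the same direction, by $\min(\delta t^{-1/2},t^\kappa)$ over an interval of length $t$. The product of these two sizes mimics a change in the link, which smoothness caps at $t^r$. Maximizing $\min(\delta^2t^{-1/2},\delta t^\kappa,t^r)$ over $t$ gives $\ell^{\bar r}$.

## 4. Examples

**Likelihoods.** Condition (C1) holds for canonical exponential families with natural parameter $\sum_kv_k$ ranging over a compact subset of the interior of the natural parameter space. It also holds for the Gaussian heteroscedastic model and the normal–half-normal frontier model, with scales bounded away from zero. In these two models $Y$ has Gaussian tails, the score is $O(1+y^2)$, and the higher derivatives grow polynomially.

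**Designs.** Suppose that $X$ is sub-Gaussian and that its first $d$ coordinates have a conditional density, given the others, with bounded $\kappa$-Hölder norm. Suppose also that the top $d\times d$ block of $(\beta_1,\dots,\beta_d)$ has a bounded inverse. A linear change of variables gives (C3), and the remaining covariates may be discrete.

Centred Gaussian designs satisfy (C3) for every $\kappa$, provided the covariance matrix and the Gram matrix of the indices have eigenvalues bounded above and below. For such designs, Theorem 2 allows $s\log p\le n^{\alpha'}$ for every $\alpha'<(r+1)/(2r+1)$.

**Reference models.** Take $X\sim N(0,I_p)$ and $\beta_l=\mathbf e_l$. The coordinates of $X$ remain independent given $U\in\mathcal U$. Let $z$ be as in (C4).

If $I(v)$ is uniformly positive definite, (C4) holds when no $f_l$ is constant on $\mathcal U_l$. Indeed, the conditional variance of $z_l$ given $X_l$ controls $\|\gamma_l\|$, and the triangle inequality then controls $\|g_l\|_2$. This covers the single-index, heteroscedastic and frontier models above, whose scores are linearly independent.

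In the generalized additive-index model, impose side conditions on all links but one, and suppose that no $f_l$ is a polynomial of degree at most two on $\mathcal U_l$. The centred versions of $\dot f_l(X_l)$ and $X_l$ are then linearly independent. Hence the pairwise interactions in the analysis-of-variance decomposition of $\sum_lz_l$ control $\|\gamma\|$. The triangle inequality and the side conditions then control $\|g\|_2$.

In each case, (A.2) below gives (C5) when $\Theta_n$ is a sufficiently small fixed ball. Theorem 3 thus applies to all these models.

## 5. Concluding remarks

Consistent selection is not needed for oracle inference on the links. Without a minimum signal condition, the relevant limit on sparsity is (1.3), and it depends on the smoothness of the design.

Our results concern the link part of the theorems of Lin et al. (2023), and make no claim about their limit law for $\beta$. Our regularity conditions also differ from theirs. In particular, we require sub-Gaussian covariates and a joint density for the indices, which excludes two links sharing an index. Adaptation to $r$, $\kappa$ and $s$, and the sharp rate when $p<s^2$, are not addressed.

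## Appendix

### A.1 Conditions

**(C1)** $Q(y,\cdot)$ is three times continuously differentiable on $\mathcal V$. If $M_j(y)$ is the supremum over $\mathcal V$ of the norm of its $j$th derivative, then
$$\sup_{v\in\mathcal V}E_v\{e^{cM_1(Y)}+M_2^2(Y)+M_3(Y)\}\le C.$$

**(C2)** $(\beta,f)\in\Theta_n$.

**(C3)** For every unit vector $\gamma$, $E\exp\{(X'\gamma)^2/C\}\le C$. There is a box $\mathcal U^+$, containing $\mathcal U$ in its interior, such that the following holds for all $b\in\mathcal B$ with $\|b-\beta\|\le c$ and all unit $\gamma$. The vector $U_b$ has a density $\pi_b$ on $\mathcal U^+$. The functions
$$\pi_b(u)\quad\text{and}\quad m_{b,\gamma}(u)=\pi_b(u)E(X'\gamma\mid U_b=u)$$
have $\kappa$-Hölder norm at most $C$ there, and $\pi_b(u)E[\exp\{(X'\gamma)^2/C\}\mid U_b=u]\le C$ there.

**(C4)** Let $\gamma_l\perp\beta_l$, and let $g_l\in L^2(\mathcal U_l)$ satisfy $\int_{\mathcal U_l^\circ}g_l=0$. With $z_l=g_l(U_l)+\dot f_l(U_l)X'\gamma_l$,
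$$E\big[1(U\in\mathcal U)\,z'I\{f(U)\}z\big]\ge c(\|\gamma\|^2+\|g\|_2^2).$$

**(C5)** Let $H(b,a)$ be the Hellinger distance between the true law and the law with parameters $(b,a)$ and the same design. For every $t>0$ and all large $n$, it is uniformly bounded away from zero over $(b,a)\in\Theta_n$ with $\|b-\beta\|+\|a-f\|_2\ge t$.

**(C6)** $p\ge n$ and $s\log p\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.

By (C1), we may differentiate under the integral sign. Thus $E_v\dot Q(Y,v)=0$, $E_v\ddot Q(Y,v)=-I(v)$, and $I$ is Lipschitz. For a difference $g$ of members of $\mathcal F$, we use the standard interpolation inequalities
$$\|g\|_\infty\le C\|g\|_2^{2/3},\qquad \|\dot g\|_\infty\le C\|g\|_\infty^{1-1/r}.\tag{A.1}$$
We also use Rosenthal's inequality for independent copies of a centred Hilbert-space-valued variable $A$ (Pinelis, 1994):
$$\|P_NA\|_{L^q}\le C_q\big(N^{-1/2}\|A\|_{L^2}+N^{-1+1/q}\|A\|_{L^q}\big),\qquad q\ge2.$$

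### A.2 Two lemmas

**Lemma 1.** *Assume (C1)–(C4). Let $(\tilde\beta,a)\in\mathcal B\times\mathcal F$ satisfy $\|\tilde\beta-\beta\|+\|a-f\|_\infty\to0$. Then, for large $n$,*
$$c\|\theta\|^2\le E\{(Z\theta)'JZ\theta\}\le C\|\theta\|^2,\qquad\theta\in\mathbb T.$$
*Moreover, $\tilde\Lambda_l\ge c$ on $\mathcal U_l$, it has bounded $(\kappa\wedge1)$-Hölder norm there, and $\|\tilde\Lambda_l-\Lambda_l\|_\infty\to0$.*

*Proof.* Convolve $\pi_b$ and $m_{b,\gamma}$ with a smooth compactly supported kernel of small width $t$. On $\mathcal U$, this changes them by $O(t^{\kappa\wedge1})$. The smoothed functions are expectations of Lipschitz functions of $U_b$, multiplied by $1$ or by $X'\gamma$. Their values at $b=\tilde\beta$ and $b=\beta$ therefore differ by $O(t^{-d-1}\|\tilde\beta-\beta\|)$. Letting $t\to0$ slowly shows that $\pi_{\tilde\beta}-\pi_\beta$ and $m_{\tilde\beta,\gamma}-m_{\beta,\gamma}$ tend to zero uniformly on $\mathcal U$ and over unit $\gamma$.

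Expand the quadratic form. Its terms containing $g$ are integrals against these functions. By (A.1), they differ from the corresponding terms in (C4) by $o(\|\theta\|^2)$. The terms quadratic in $\gamma$ differ by $o(\|\gamma\|^2)$, by Cauchy–Schwarz and the bounded density of $U$ near the boundary of $\mathcal U$. Projecting $\gamma_l$ onto $\beta_l^\perp$ changes it by $o(\|\gamma_l\|)$. The lower bound now follows from (C4), and the upper bound from (C3).

The continuity and convergence of $\tilde\Lambda_l$ follow from its definition. Its lower bound follows by taking $\gamma=0$ and a single nonzero $g_l$, supported on a short interval and satisfying the side condition. ∎

**Lemma 2.** *Under (C1)–(C6), Step I gives $\|\tilde\beta-\beta\|+\|a^{(0)}-f\|_2\le C\delta$ with probability tending to one.*

*Proof.* We use the standard argument for a discretized likelihood (Barron and Cover, 1991). A $C^r$ ball on a unit interval has sup-norm entropy $O(\delta^{-1/r})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The logarithm of the size of the net is thus at most
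$$C\{s\log(p/\delta)+\delta^{-1/r}\log n\}\le Cn\delta^2.$$

The net point nearest the truth has $E|a(U_b)-f(U)|^2\le C\delta^2$. By (C1) and Chebyshev's inequality, its log-likelihood ratio against the truth exceeds $-Cn\delta^2$ with probability tending to one. For any net point, Markov's inequality applied to the square root of the likelihood ratio bounds the probability of exceeding that level by $\exp\{Cn\delta^2-cnH^2(b,a)\}$. A union bound gives $H(\tilde\beta,a^{(0)})\le C\delta$ with probability tending to one. By (C5), the estimator is consistent.

It remains to show that
$$H(b,a)\ge c(\|b-\beta\|+\|a-f\|_2)\tag{A.2}$$
when $\|b-\beta\|+\|a-f\|_2$ is below a small constant. By (C1), the squared Hellinger distance between the conditional laws at $v$ and $v+t$ is a constant multiple of $t'I(v)t$, up to $O(|t|^3)$.

Put $g=a-f$, let $\gamma_l$ be the projection of $b_l$ onto $\beta_l^\perp$, and let $D=\sum_l|X'(b_l-\beta_l)|+\|b-\beta\|$. On $\{U\in\mathcal U\}$, with $z$ as in (C4),
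$$a(U_b)-f(U)=z+O(\|\dot g\|_\infty D+D^2).$$
The third absolute moment of the left side on this event is at most $C(\|g\|_\infty\|g\|_2^2+\|b-\beta\|^3)$. Now (A.1) and (C4) give (A.2). ∎

### A.3 Proof of Proposition 1

*Step 1: moment bounds.* Suppose that $\varphi$ vanishes outside $\mathcal U^+$, with $|\varphi|\le C/t$ and $\int|\varphi|\le C$. For unit $\gamma$ and integers $j\ge1$, (C3) gives
$$E\{|\varphi(\tilde U)|^j(1+|X'\gamma|)^{2j}\}\le j!\,C^jt^{1-j}.\tag{A.3}$$
This applies to $1(u\in\mathcal U)K_x(u_k)$ with $t=h$, and to $\bar\phi_l$ with $t=\bar\ell$. In both cases $t\ge\delta$. By Rosenthal's inequality, averages of variables bounded by $|\varphi(\tilde U)|(1+|X'\gamma|)^2$ have $L^q$ norm $O(1)$. After centring, their norm is $O\{(nt)^{-1/2}\}$. Together with Lemma 1, this proves the assertion about $\hat\Lambda$.

*Step 2: $\|\Omega(\hat\omega)\|_{L^q}\le C_q$.* Let $\bar\xi=E\hat\xi$. Since $\pi_{\tilde\beta}$ and $m_{\tilde\beta,\gamma}$ are bounded,
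$$|\bar\xi(\gamma,g)|\le C\Big(\|\gamma\|+\sum_l\int|g_l|\Big).$$
By Lemma 1 and the Riesz theorem, there is $\theta^*=(\gamma^*,g^*)\in\mathbb T$ with $\|\theta^*\|\le C$ and
$$E\{(Z\theta^*)'JZ\theta\}=\bar\xi(\theta),\qquad\theta\in\mathbb T.\tag{A.4}$$

We claim that $g^*$ is bounded. Apply (A.4) to a $\theta$ whose only nonzero component is $g_l$. Every term other than $\int\tilde\Lambda_lg_l^*g_l$ is at most $C\int|g_l|$ in absolute value, again because $\pi_{\tilde\beta}$ and $m_{\tilde\beta,\gamma}$ are bounded. Hence
$$\Big|\int\tilde\Lambda_lg_l^*g_l\Big|\le C\int|g_l|.$$
Any $g_l\in L^2(\mathcal U_l)$ meets the side condition after subtracting a constant of size $O(\int|g_l|)$, so the inequality holds for all $g_l$. Duality gives $\|g_l^*\|_\infty\le C$.

It follows that $\omega^*=Z\theta^*$ is sub-Gaussian, so the first term of $\Omega(\omega^*)$ has bounded moments. By (A.4), $B_{\omega^*}$ is a centred average on $\mathbb T$. Its supremum over $\|\gamma\|_1\le1$ is at most
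$$\max_{l,j}\Big|(P_N-E)\big[\{(J\omega^*)_l\,\dot a_l(\tilde U_l)-\bar\phi_l(\tilde U)\}X_j\big]\Big|.$$
These summands satisfy Bernstein's moment condition with variance and scale $O(1/\bar\ell)$, by (A.3). Since $\log p\le n\delta^2\le n\bar\ell$, Bernstein's inequality and a union bound show that the maximum has $L^q$ norm at most $C_q\{\log p/(n\bar\ell)\}^{1/2}$.

Point evaluation is bounded in the Sobolev norm used in (2.2). The supremum over $g$ is therefore the norm of a centred Hilbert-space-valued average. Before centring, its summands have norm at most $C\{|\omega^*|+w|K_x(\tilde U_k)|\}$. Rosenthal's inequality bounds its $L^q$ norm by $C_q(nh)^{-1/2}$. Since $\Omega(\hat\omega)\le\Omega(\omega^*)$, the step is complete.

*Step 3: linearization.* Put $g^0=f-a$ and $\gamma_l^0=\beta_l-(\tilde\beta_l'\beta_l)\tilde\beta_l$. Then $\theta^0=(\gamma^0,g^0)\in\mathbb T$, and
$$\|\gamma^0\|\le C\delta,\qquad\|\gamma^0\|_1\le C\sqrt s\,\delta,\qquad\|\dot g^0\|_\infty\le C\tau^{1-1/r}.$$
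Also $U_l-\tilde U_l=X'\gamma_l^0-\tfrac12\|\beta_l-\tilde\beta_l\|^2\tilde U_l$. With $D=\delta+\sum_l|X'\gamma_l^0|$, Taylor's theorem gives, on $\{w=1\}$,
$$f(U)-a(\tilde U)=Z\theta^0+O(D^2+\tau^{1-1/r}D),\qquad|f(U)-a(\tilde U)|\le C(D+\tau).$$
By (C1), $E_{v_0}\dot Q(Y,v)=I(v)(v_0-v)+O(|v_0-v|^2)$. Consequently,
$$w\dot Q\{Y,a(\tilde U)\}=JZ\theta^0+S+\varrho,\qquad|\varrho|\le Cw(D^2+\tau^{1-1/r}D+\tau^2).\tag{A.5}$$

*Step 4: the remainder.* Substitute (A.5) into (2.3), and use
$$E\{K_x(\tilde U_k)\mathbf e_k'JZ\theta^0\}=\int K_x\tilde\Lambda_kg_k^0+\xi(\theta^0).$$
This gives $\Delta=\sum_{j=1}^6\Delta_j$, where
$$\begin{aligned}
\Delta_1&=\int K_x(\tilde\Lambda_k-\hat\Lambda)g_k^0,&\Delta_2&=(P_N-E)\{K_x(\tilde U_k)\mathbf e_k'JZ\theta^0\},\\
\Delta_3&=\xi(\theta^0)-\hat\xi(\theta^0),&\Delta_4&=-B_{\hat\omega}(\theta^0),\\
\Delta_5&=P_N[\{K_x(\tilde U_k)\mathbf e_k-\hat\omega\}'\varrho],&\Delta_6&=-P_N(\hat\omega'S).
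\end{aligned}$$
The following bounds are in $L^q$, up to constants.

By Lemma 1 and Step 1, $\Delta_1$ is bounded by $\tau\{h^{\kappa\wedge1}+(nh)^{-1/2}\}$, and $\Delta_2$ by $(\tau+\delta)(nh)^{-1/2}$.

The centred part of $\Delta_3$ is bounded by $\delta(n\bar\ell)^{-1/2}+\tau(nh)^{-1/2}$, and $n^{-1/2}\le\delta$. Its mean vanishes when $\bar r=r$. When $\bar r>r$, its mean is
$$\sum_l\int\phi_l(u)\int\{m_{\tilde\beta,\gamma_l^0}(u)-m_{\tilde\beta,\gamma_l^0}(u+\ell t\mathbf e_k)\}L(t)\,dt\,du=O(\delta\ell^\kappa).$$
In this case $\ell=\delta^{2/(2\kappa+1)}$, so $\delta\ell^\kappa=\delta^2\bar\ell^{-1/2}$.

By Step 2 and (2.2), $\Delta_4$ is bounded by
$$\sqrt s\,\delta\{\log p/(n\bar\ell)\}^{1/2}+\tau^{1-1/r}(nh)^{-1/2}\le\delta^2\bar\ell^{-1/2}+\tau^{1-1/r}(nh)^{-1/2}.$$

The term $\Delta_5$ is bounded by $\delta^2+\delta\tau^{1-1/r}+\tau^2$. For its kernel part, use Step 1. For its other part, use $P_N|\hat\omega||\varrho|\le\Omega(\hat\omega)(P_N|\varrho|^2)^{1/2}$ and Hölder's inequality.

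Finally, condition on the covariates of the block. The weights are then fixed, and the $S_i$ are independent and centred, with bounded moments. The Marcinkiewicz–Zygmund inequality bounds the conditional $L^q$ norm of $\Delta_6$ by $C_qn^{-1/2}\Omega(\hat\omega)$. Adding the six bounds proves (3.1). ∎

### A.4 Proofs of Theorems 1 and 2

For large $n$, $h_0\ge\rho_n^{1/2}\ge\delta^{2\bar r/(2\bar r+1)}$. By (C6), there is therefore $c_0=c_0(r,\kappa,\epsilon)>0$ such that $\zeta=n^{-c_0}$ eventually exceeds each of
$$\delta/h_0,\qquad h_0^{\kappa\wedge1},\qquad\rho_n^{1/2},\qquad\delta^{1/2}.$$
Take any fixed $R\ge2/c_0$. Whenever $\tau\le\zeta$ and $h\le Ch_0$, Young's inequality gives
$$\delta\tau^{1-1/r}+\tau^2+h^{\kappa\wedge1}\tau\le C\zeta(\rho_n+\tau).\tag{A.6}$$

Let $\tau_t=\|a^{(t)}-f\|_\infty$. By Lemma 2 and (A.1), $\tau_0\le\zeta$ with probability tending to one. At $h=h_0$, each of $h^r$, $(nh)^{-1/2}$ and $\delta^2\bar\ell^{-1/2}$ is at most $\rho_n$.

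Apply Proposition 1 conditionally on the earlier blocks, with $q>8/c_0$. Its leading term has $L^q$ norm $O\{(nh_0)^{-1/2}\}$, and the grid has $O(n)$ points. By Markov's inequality, with probability tending to one, all the $\hat\Lambda$ are bounded below and the largest error on the grid is $o\{\zeta^{-1/4}(\rho_n+\zeta\tau_{t-1})\}$. Since $f\in\mathcal F$, $\tau_t$ is at most twice that error plus $C/n$. Thus
$$\tau_t\le\zeta^{-1/4}(\rho_n+\zeta\tau_{t-1})\le\zeta.$$
After $R$ rounds, $\tau_R\le2\zeta^{-1/4}\rho_n$ with probability tending to one. For the bandwidths in both theorems, (3.1) and (A.6) now show that Step III has
$$\Delta=O_p(\delta^2\bar\ell^{-1/2})+o_p\{\rho_n+(nh)^{-1/2}\}.\tag{A.7}$$
Taking $h=h_0$ proves Theorem 1.

For Theorem 2, (1.3) is equivalent to $\ell^{\bar r}=o(h_*^r)$. Hence $h_0\sim h_*$ and $\rho_n=O\{(nh)^{-1/2}\}$. If $\bar r=r$, then $\bar\ell=h$ and $\delta^2=o(n^{-1/2})$. If $\bar r>r$, then $\delta^2\bar\ell^{-1/2}=\ell^{\bar r}$. In both cases, (A.7) gives $\Delta=o_p\{(nh)^{-1/2}\}$. Lemma 1 and Proposition 1 also give $\hat\Lambda=\Lambda_k(x)+o_p(1)$.

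It remains to replace $K_x(\tilde U_k)S_k$ by $1(U\in\mathcal U)K_x(U_k)\dot Q_k\{Y,f(U)\}$. Both are centred given $X$, so it suffices to show that their difference has second moment $o(1/h)$.

Replacing $S$ by $w\dot Q\{Y,f(U)\}$ costs $O\{(\delta+\tau_R)^2/h\}$, by (C1) and (A.3). Next put $t=\delta\log n$, so that $t=o(h)$. The event $|U-\tilde U|>t$ has probability smaller than any power of $n^{-1}$. Off this event, changing the argument of the kernel costs $O(t^2/h^3)$. Changing the indicator costs $O(t/h)$, because it requires some $U_l$ with $l\ne k$ to be within $t$ of an endpoint. All these costs are $o(1/h)$.

Averaging the two halves gives the expansion in (a). Its summands have variance $\{\upsilon_0\Lambda_k(x)+o(1)\}/h$ and third absolute moment $O(h^{-2})$. Lyapunov's theorem gives (3.2).

For (b), fix a box $\mathcal U^{(j)}$. By (a), the Kolmogorov distance in (3.2) tends to zero uniformly over $\mathcal P_n$. It therefore still tends to zero along some $j_n\to\infty$. Slutsky's theorem completes the proof. ∎

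### A.5 Proof of Theorem 3

Take $k=1$. Let $\psi$ be smooth and compactly supported, with $0\le\psi\le1$ and $\psi=1$ on $[-A,A]$ for a constant $A$. Put $\psi_t(u)=\psi\{(u-x)/t\}$. Steps 1–3 concern those $n$ for which $s\log p\ge n^{1/4}$, so that $\delta^2=s\log p/n$.

*Step 1: two families.* For a small constant $c_1$, set
$$\delta_1=c_1\delta,\qquad\delta_2=c_1\delta\ell^{-1/2},\qquad\eta=\delta_1\delta_2=c_1^2\ell^{\bar r}.$$
Since $\delta\le\ell$ and $(2\bar r-1)/4\ge\kappa$,
$$\delta_2\le c_1\ell^\kappa,\qquad\eta\le c_1^2\ell^r,\qquad\eta/\ell\le\delta_2.\tag{A.8}$$

Let $\vartheta$ have $s-1$ entries equal to $(s-1)^{-1/2}$, located among coordinates $d+1,\dots,p$, and all other entries zero. Take $\beta_1=(1-\delta_1^2)^{1/2}\mathbf e_1+\delta_1\vartheta$. Leave the other indices and links as in the reference model. Write $T=(X_1,\dots,X_d)$ and $W=X'\vartheta$.

For $i=0,1$, put $W_i=W+i\delta_2\psi_\ell(U_1)$. Let $P_{i,\vartheta}$ have first link
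$$f_1(u)=f_1^\circ\{u+i\eta\psi_\ell(u)\},$$
and let its design have density
$$G_i=\exp\{(W^2-W_i^2)/2\}\,\{1+i\eta\dot\psi_\ell(U_1)\}$$
relative to $N(0,I_p)$.

For fixed $T$, the map $W\mapsto W_i$ is an increasing bijection with derivative $1+i\eta\dot\psi_\ell(U_1)$. Thus $G_i$ is a density, and under $P_{i,\vartheta}$ the vector $(T,W_i)$ is standard normal. Moreover,
$$f_1(U_1)=f_1^\circ\{(1-\delta_1^2)^{1/2}T_1+\delta_1W_i\}.\tag{A.9}$$
The law of $(T,Y)$ is therefore exactly the same for every $i$ and $\vartheta$.

*Step 2: the conditions hold.* By (A.8), the new links belong to $\mathcal F$ for small $c_1$ and large $n$. The side condition is unaffected because $x\notin\mathcal U_1^\circ$. The indices converge to the reference indices, and the links converge in $C^1$. This gives (C2).

Also by (A.8), $\delta_2\psi_\ell$ and $\eta\dot\psi_\ell$ have bounded $\kappa$-Hölder norms. On a ball of fixed radius about $X$, the $\kappa$-Hölder norm of $G_i$ is hence at most $Ce^{C|W|}$. In addition,
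$$|G_i-1|\le C\delta_2e^{|W|}1(|U_1-x|\le C\ell).\tag{A.10}$$

For $b$ near $\beta$, write $X=\Gamma U_b+X^\perp$ under $N(0,I_p)$, where $\|\Gamma\|\le C$ and $X^\perp$ is independent of $U_b$. Under the new design, $\pi_b(u)$ and $m_{b,\gamma}(u)$ equal the Gaussian density of $U_b$ multiplied, respectively, by
$$E\,G_i(\Gamma u+X^\perp)\quad\text{and}\quad E\{\gamma'(\Gamma u+X^\perp)\,G_i(\Gamma u+X^\perp)\}.$$
Gaussian integrability gives the Hölder bounds in (C3). The exponential moment bounds follow in the same way.

The new indices are orthonormal. By rotation invariance, (A.10) and the $C^1$ convergence of the links, the form in (C4) differs from a rotated copy of the reference form by $o(\|\gamma\|^2+\|g\|_2^2)$. Finally, the designs converge to $N(0,I_p)$ in total variation. The triangle inequality for the Hellinger distance then transfers (C5) from the reference model.

*Step 3: the mixtures are indistinguishable.* In (A.9), clip $W_i$ to $[-\log n,\log n]$. This changes the law of the whole sample by $o(1)$ in total variation, and $(T,Y)$ still has a common law. We work with the clipped laws for the rest of this step.

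Let $q(y\mid t,z)$ be the density of $Y$ given $T=t$ and $W_i=z$. Let $\bar q(y\mid t)$ be its average over standard normal $z$. Let $P_*$ give $(T,Y)$ its common law and make $X_{d+1},\dots,X_p$ independent standard normal variables, independent of $(T,Y)$. Then
$$\frac{dP_{i,\vartheta}}{dP_*}=\frac{G_i\,q(Y\mid T,W_i)}{\bar q(Y\mid T)}=:L_i(T,Y,W),\qquad E_*(L_i\mid T,Y)=1.$$

Put $q_0=q(y\mid t,0)$ and $F(y)=\{1+M_1(y)\}\exp\{CM_1(y)\delta_1\log n\}$. The mean value theorem gives
$$q/q_0\le F,\qquad\bar q/q_0\ge1/F,\qquad|q-\bar q|/q_0\le C\delta_1(1+|z|)F.$$
Since $\delta_1\log n\to0$, (C1) gives $\int F^3q_0\le C$. Using (A.10), and the bounded density of $U_1$ given $W$ under $P_*$, we obtain
$$\chi_i^2:=E_*(L_i-1)^2\le C\{E_*(G_i-1)^2+\delta_1^2\}\le C(\delta_2^2\ell+\delta_1^2)\le Cc_1^2\delta^2.$$

Draw $\vartheta$ and $\vartheta^*$ independently and uniformly, and let $V$ be the size of the intersection of their supports. Under $P_*$, the variables $X'\vartheta$ and $X'\vartheta^*$ are standard normal with correlation $V/(s-1)$, and are independent of $(T,Y)$. Expanding $L_i$ in Hermite polynomials of its last argument gives
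$$E_*\{L_i(T,Y,X'\vartheta)L_i(T,Y,X'\vartheta^*)\}\le1+\chi_i^2V/(s-1).$$

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). If $\bar P_i$ is the uniform mixture of the laws $P_{i,\vartheta}^n$, it follows that
$$1+\chi^2(\bar P_i,P_*^n)\le E\exp(Cc_1^2V\log p)\le\exp\Big\{\frac{s^2p^{Cc_1^2}}{p-d}\Big\}.$$
Because $p\ge\max(n,s^{2+\epsilon})$, the right side tends to one for small $c_1$. Hence $\bar P_0$ and $\bar P_1$ are at total variation distance $o(1)$, with or without clipping.

*Step 4: conclusion.* Let $\mathcal P_n$ contain the reference model and its modification with first link $f_1^\circ\{u+c_2h_*^r\psi_{h_*}(u)\}$, for a small constant $c_2$. When $s\log p\ge n^{1/4}$, include all the unclipped $P_{i,\vartheta}$ as well.

If $\ell^{\bar r}\ge h_*^r$, the values of $f_1(x)$ in the two families differ by at least $c\eta\ge c'\rho_n$. By Step 3, every estimator misses by at least half this gap with probability at least $1/2-o(1)$ under some member.

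If $\ell^{\bar r}<h_*^r$, use the first two laws, as in the classical bound of Stone (1980). Their values of $f_1(x)$ differ by at least $c\rho_n$. The Kullback–Leibler divergence between their samples is at most $Cnc_2^2h_*^{2r+1}=Cc_2^2$. For small $c_2$, Pinsker's inequality completes the proof of (a).

For (b), pass to a subsequence on which $s\log p\ge cn^\alpha$. There $\ell^{\bar r}\ge ch_*^r$, so $\ell\ge ch_*$, and we can choose $A$ such that $h\le A\ell$. Let $t_i$ be the value of $\int K_xf_1$ in family $i$. Then
$$|t_1-t_0|=\eta\{|\dot f_1^\circ(x)|+o(1)\}\ge c(nh)^{-1/2}.$$
Suppose that $\hat t$ satisfied (3.2) uniformly, with bounded normalizing constants. Then $\bar P_0(\hat t\le t_0)\to1/2$, whereas $\bar P_1(\hat t\le t_0)$ would stay away from $1/2$. This contradicts Step 3. ∎

## References

Athey, S., Imbens, G.W., Wager, S., 2018. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. J. R. Stat. Soc. Ser. B 80, 597–623.

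Barron, A.R., Cover, T.M., 1991. Minimum complexity density estimation. IEEE Trans. Inform. Theory 37, 1034–1054.

Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Ann. Statist. 45, 615–646.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J., 2018. Double/debiased machine learning for treatment and structural parameters. Econom. J. 21, C1–C68.

Cui, S., Guo, X., Zhang, Z., 2024. Estimation and inference in ultrahigh dimensional partially linear single-index models. arXiv:2404.04471.

Eftekhari, H., Banerjee, M., Ritov, Y., 2021. Inference in high-dimensional single-index models under symmetric designs. J. Mach. Learn. Res. 22.

Gregory, K., Mammen, E., Wahl, M., 2021. Statistical inference in sparse high-dimensional additive models. Ann. Statist. 49, 1514–1536.

Guo, Z., Yuan, W., Zhang, C.H., 2019. Decorrelated local linear estimator: inference for non-linear effects in high-dimensional additive models. arXiv:1907.12732.

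Hirshberg, D.A., Wager, S., 2018. Debiased inference of average partial effects in single-index models. arXiv:1811.02547.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30.

Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. J. Mach. Learn. Res. 15, 2869–2909.

Kennedy, E.H., Balakrishnan, S., Robins, J.M., Wasserman, L., 2024. Minimax rates for heterogeneous causal effect estimation. Ann. Statist. 52, 793–816.

Lin, H., Zhao, S., Liu, L., Zhang, W., 2023. Structured ultrahigh dimensional multiple-index models with efficient estimation in computation and theory. Statist. Sinica 33, 2137–2160.

Pinelis, I., 1994. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1679–1706.

Sawaya, K., Uematsu, Y., Imaizumi, M., 2024. High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

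Stone, C.J., 1980. Optimal rates of convergence for nonparametric estimators. Ann. Statist. 8, 1348–1360.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Xu, J., Jia, Y., Chen, Y., Chen, X., 2026. Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

Zhang, C.H., Zhang, S.S., 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. J. R. Stat. Soc. Ser. B 76, 217–242.
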